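# Optimal Robustness Certificates for Lipschitz Variational Autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrett et al. (2022) certify the robustness of a variational autoencoder (VAE) from the Lipschitz constants of its networks, its latent dimension, and the norm of its encoder standard deviation. We determine the best certificate these quantities allow. For every perturbation size and reconstruction tolerance, we find the smallest possible robustness probability and a VAE that attains it. The answer is a maximum over two real parameters and one integer. At every confidence level of at least $\operatorname{erf}(1)\approx0.843$, it reduces to a sum of two Gaussian tails and does not depend on the latent dimension. Optimal pointwise and global robustness margins follow. The proof solves the noncentral version of an extremal problem for Gaussian quadratic forms whose centered case is due to Székely and Bakirov.

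## 1 INTRODUCTION

A small change to the input of a VAE (Kingma and Welling, 2013) can substantially alter its reconstruction (Tabacof et al., 2016). Barrett et al. (2022) showed that Lipschitz constraints give protection that can be specified before training. Their main theorem bounds the probability that an attack moves a reconstruction by more than a given distance.

Their experiments also show a considerable gap between certified and observed robustness. There are two possible causes. Lipschitz constants may say too little about a model, or the bound may make poor use of them. We remove the second cause by computing the exact worst case.

The difficulty is that the worst case is taken over both the direction in which the encoder mean moves and the way noise is spread across latent coordinates. This is a nonconvex problem about generalized noncentral $\chi^2$ distributions. The known solution for a zero shift (Székely and Bakirov, 2003) uses unimodality, which noncentral forms can lack. We show that adding one suitable exponential variable restores enough shape to identify a maximizer.

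Our contributions are a) an attained bound on the robustness probability, under the hypotheses of Barrett et al.; b) a dimension-free closed form for this bound at high confidence; and c) the largest robustness margins that can be certified, both at a given input and globally.

## 2 BACKGROUND

### 2.1 VAEs And Lipschitz Continuity

A VAE encodes $\mathbf x\in\mathbb R^{d_x}$ by drawing $\mathbf z\sim\mathcal N(\mu(\mathbf x),\operatorname{diag}\sigma^2(\mathbf x))$ in $\mathbb R^d$, where $\sigma(\mathbf x)\in\mathbb R^d_{\ge0}$. It then returns the reconstruction $g(\mathbf z)\in\mathbb R^{d_x}$. All norms are Euclidean, and $d\ge2$.

We call the VAE *$(a,b,c)$-Lipschitz* if $g$, $\mu$ and $\sigma$ have Lipschitz constants at most $a>0$, $b>0$ and $c\ge0$, respectively.

### 2.2 Defining Robustness In VAEs

Let $\mathbf z_{\boldsymbol\delta}$ and $\mathbf z$ be independent encodings of $\mathbf x+\boldsymbol\delta$ and $\mathbf x$.

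**Definition** (Camuto et al., 2021). For $r>0$, the *$r$-robustness probability* is $\mathbb P[\|g(\mathbf z_{\boldsymbol\delta})-g(\mathbf z)\|\le r]$. For $\epsilon\in[0,1)$, a number $R$ is an *$(r,\epsilon)$-robustness margin* at $\mathbf x$ if this probability exceeds $\epsilon$ whenever $\|\boldsymbol\delta\|<R$.

### 2.3 The Existing Certificate

Write $\rho=\|\boldsymbol\delta\|$ and $v=\|\sigma(\mathbf x)\|$, assume $v>0$, and set
$$
t=\frac ra,\qquad m=b\rho,\qquad s^2=v^2+(v+c\rho)^2. \tag{1}
$$
Theorem 1 of Barrett et al. (2022) bounds the $r$-robustness probability below by $1-\min\{p_1,p_2\}$, where
$$
p_1=\min\Big\{1,\frac{m^2+(c\rho+2v)^2}{t^2}\Big\},\qquad
p_2=\frac{e^{d/2}}{\sqrt\pi\,d^{(d-1)/2}}\cdot\frac{u^{d/2}e^{-u/2}}{u-d+2}.
$$
Here $u=(t-m)^2/(c\rho+2v)^2$, and $p_2$ is replaced by $1$ unless $t\ge m$ and $u>d-2$. The first bound decays only polynomially in $t$. The second becomes vacuous as $d$ grows.

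## 3 OPTIMALLY CERTIFIED VAES

### 3.1 The Worst-Case $r$-Robustness Probability

Let $\xi,\xi'$ be standard Gaussians and $\chi_k^2$ a chi-squared variable, all independent, with $\chi^2_0=0$. Define
$$
p_\star=\max_{0\le k\le d-2}\ \ \max_{\substack{\lambda,\eta,\zeta\ge0\\ \lambda+k\eta+\zeta=s^2}}
\mathbb P\Big[(m+\sqrt\lambda\,\xi)^2+\eta\chi_k^2+\zeta\xi'^2>t^2\Big]. \tag{2}
$$
With $\Phi$ the standard Gaussian distribution function and $\bar\Phi=1-\Phi$, the choice $\lambda=s^2$ gives
$$
p_0=\bar\Phi\Big(\frac{t-m}{s}\Big)+\bar\Phi\Big(\frac{t+m}{s}\Big).
$$
Finally, let $\epsilon_0=\operatorname{erf}(1)=1-2\bar\Phi(\sqrt2)=0.8427\ldots$

**Theorem 1 (Optimal Probability Bound).** *Fix $a,b,c,r,v,\mathbf x,\boldsymbol\delta$, and let $t,m,s$ be as in (1).*

*(a) Every $(a,b,c)$-Lipschitz VAE with $\|\sigma(\mathbf x)\|=v$ satisfies*
$$
\mathbb P\big[\|g(\mathbf z_{\boldsymbol\delta})-g(\mathbf z)\|\le r\big]\ge1-p_\star .
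$$

*(b) If $d_x\ge d$, some such VAE attains equality.*

*(c) If $t^2>m^2+s^2$, the maximum in (2) can be restricted to*
$$
k\le\max\Big\{0,\ \frac{2s^2}{t^2-m^2-s^2}-2\Big\}.
$$

*(d) We have $p_\star=p_0$ whenever*
$$
t^2\ge m^2+2s^2+\frac{m^2s^2}{m^2+s^2}. \tag{3}
$$
*Condition (3) holds whenever $p_0\le1-\epsilon_0$.*

*Proof.* See Appendix A.

By (b), $p_\star$ is at most every valid failure bound that uses the same information, including $\min\{p_1,p_2\}$. By (d), the least robust VAE at high confidence puts all its noise on one latent coordinate, and the attack moves the mean along that coordinate.

The theorem rests on the following identity, proved in Appendix A.3:
$$
p_\star=\max\big\{\mathbb P[\|X\|>t]:\ X\text{ Gaussian in }\mathbb R^d,\ \|\mathbb EX\|\le m,\ \operatorname{tr}\operatorname{Cov}X\le s^2\big\}. \tag{4}
$$
First-order optimality conditions force the mean into a single eigenspace of the covariance. Second-order conditions then force the remaining nonzero variances to be equal, with at most one exception.

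Some restriction in (d) is necessary. For $m=0$ and $t^2=1.5s^2$ we have $p_0\approx0.2207$, whereas two equal variances give $e^{-1.5}\approx0.2231$.

### 3.2 The Optimal $(r,\epsilon)$-Robustness Margin

We now regard $m$, $s$, $p_\star$ and $p_0$ as functions of $\rho$. For the rest of this section, $d_x\ge d$ and $\sup\emptyset=0$.

**Lemma 2 (Optimal Margin).** *The largest number that is an $(r,\epsilon)$-robustness margin at $\mathbf x$ for every $(a,b,c)$-Lipschitz VAE with $\|\sigma(\mathbf x)\|=v$ is*
$$
R_\star=\sup\{\rho\ge0:\ p_\star(\rho)<1-\epsilon\}.
$$
*If $\epsilon\ge\epsilon_0$, then $R_\star=\sup\{\rho\ge0:p_0(\rho)<1-\epsilon\}$ in every latent dimension. If $0<\epsilon\le\frac12$, the best dimension-independent margin is*
$$
\inf_dR_\star=\frac{\sqrt{c^2v^2+(b^2+c^2)\max\{t^2-2v^2,0\}}-cv}{b^2+c^2}.
$$

*Proof.* See Appendix A.

The last formula covers $\epsilon=\frac12$, the level used in the experiments of Barrett et al.

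### 3.3 The Optimal Global Margin

Suppose the encoder standard deviation is a fixed vector $\boldsymbol\sigma$. Lemma 2 with $c=0$ and $v=\|\boldsymbol\sigma\|$ then gives a margin for all inputs, and this margin is optimal given $\|\boldsymbol\sigma\|$. A designer knows all of $\boldsymbol\sigma$, however, so we also find the optimal certificate given the whole vector. Define
$$
p_{\boldsymbol\sigma}(\rho)=\max_{\mathbf m}\ \mathbb P\Big[\sum_{i=1}^d(m_i+\sqrt2\,\sigma_i\xi_i)^2>t^2\Big], \tag{5}
$$
where the $\xi_i$ are independent standard Gaussians and $\mathbf m$ ranges over vectors of norm $b\rho$ with *at most two nonzero entries*.

**Theorem 3 (Optimal Global Margin).** *Let $\sigma_1\ge\dots\ge\sigma_d>0$. Among $(a,b,0)$-Lipschitz VAEs with $\sigma(\cdot)\equiv\boldsymbol\sigma$, the smallest $r$-robustness probability under a perturbation of norm $\rho$ is $1-p_{\boldsymbol\sigma}(\rho)$. The largest margin valid for all these VAEs and all inputs is*
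$$
\sup\{\rho\ge0:\ p_{\boldsymbol\sigma}(\rho)<1-\epsilon\}.
$$
*If $t^2\ge b^2\rho^2+2\|\boldsymbol\sigma\|^2+8\sigma_1^2$, the maximum in (5) is attained at $\mathbf m=(b\rho,0,\dots,0)$.*

*Proof.* See Appendix A.

## 4 IMPLEMENTATION

The certificates apply to the Lipschitz-constrained networks of Barrett et al. without retraining. For $\epsilon\ge\epsilon_0$, the margin is found by bisection on $\rho$, with two evaluations of $\Phi$ per step.

Since $p_0\le2\bar\Phi((t-m)/s)$, there is also a simple design rule. With fixed $\boldsymbol\sigma$ and $\epsilon\ge\epsilon_0$, a global margin $R$ is guaranteed if
$$
a\Big(bR+\sqrt2\,\|\boldsymbol\sigma\|\,\Phi^{-1}\big(\tfrac{1+\epsilon}2\big)\Big)\le r .
$$

## 5 RELATED WORK

**Robustness In VAEs.** Camuto et al. (2021) introduced the robustness criterion and approximated the margins of trained models. The Lipschitz setting, and the reduction to a Gaussian vector in latent space, are due to Barrett et al. (2022). Camuto and Willetts (2021) relate encoder noise to decoder smoothness. Condessa and Kolter (2020) certify the variational objective, and Xu et al. (2025) apply deterministic network verification to latent support sets. These last two methods use a model's weights, whereas our certificates are available before training.

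**Extremal Gaussian Quadratic Forms.** The closest mathematical result is that of Székely and Bakirov (2003), who solve the problem in (4) for $m=0$. In that case their conclusion is more precise than ours: the nonzero variances can be taken equal, and one suffices for tail probabilities up to about $0.215$. We borrow their method of perturbing two variances and reading the effect from a density smoothed by exponentials. Related arguments appear in Bock et al. (1987), Roosta-Khorasani and Székely (2015), and Hallman (2024), all for centered forms or sums of gamma variables.

**Noncentral Forms.** Mathew and Nordström (1997) stochastically order noncentral forms with common weights. Pinelis (2022) gives exact bounds for shifts of a Gaussian measure with fixed covariance. Exponential tail bounds appear in Gallagher et al. (2019) and Spokoiny (2024, Lemma B.11). We know of no earlier solution of (4) for $m>0$.

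## 6 NUMERICAL COMPARISON

**Failure Probabilities.** We evaluate the formulas at the parameters of Figure 2 of Barrett et al.: $a=b=c=r=d=5$ and $v=0.1$. We include the exponential bound from Spokoiny (2024, Lemma B.11). For $t^2\ge m^2+s^2$, its worst case over the class in (4) is
$$
\exp\Big\{-\big(\sqrt{2t^2-s^2}-\sqrt{s^2+2m^2}\big)^2/(4s^2)\Big\}.
$$
Theorem 1(d) applies in every row.

| $\rho$ | $\min\{p_1,p_2\}$ | Exponential bound | $p_\star$ (attained) |
|---|---|---|---|
| 0.02 | 0.10 | 0.0017 | 0.000029 |
| 0.04 | 0.20 | 0.10 | 0.0058 |
| 0.06 | 0.34 | 0.43 | 0.046 |
| 0.08 | 0.52 | 0.74 | 0.12 |

At $\epsilon=0.95$, the certified margin rises from about $0.015$ to about $0.061$.

**Admissible Noise.** Let $\epsilon\ge\epsilon_0$. The bounds $p_1$ and $p_2$ give a positive margin only if
$$
t/v\ge2\min\big\{\sqrt{d-2},\ (1-\epsilon)^{-1/2}\big\}.
$$
Our margin is positive exactly when $t/v>\sqrt2\,\Phi^{-1}(\frac{1+\epsilon}2)$, a threshold no larger than $2\sqrt{\log(1/(1-\epsilon))}$. The ratio of the two thresholds is unbounded. For $\epsilon=0.99$ and $d\ge102$, they are $20$ and about $3.64$.

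## 7 CONCLUSION

We have found the exact robustness guaranteed by a VAE's Lipschitz constants and encoder noise level. A stronger certificate must use further information about the model. Two questions about the form of the answer remain open: how far $\epsilon_0$ can be lowered, and whether three distinct positive variances are ever needed in (2).

## A PROOFS

We use three published results.

- Marginals of log-concave functions are log-concave. Hence so are convolutions of log-concave densities (Prékopa, 1973).
- Self-decomposable laws are unimodal. In particular, so is every finite sum of independent gamma variables (Yamazato, 1978).
- The median of an integrable convex function of a Gaussian vector is at most its mean (Kwapień, 1994).

### A.1 Differentiating The Tail Probability

After a rotation, the squared norm of a Gaussian vector has the form
$$
Q=\sum_{i=1}^d(\sqrt{w_i}+\sqrt{\lambda_i}\,\xi_i)^2,\qquad w_i,\lambda_i\ge0.
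$$
Suppose $\sum_i w_i=m^2$ and $\sum_i\lambda_i=s^2>0$. Call $\theta_i=2\lambda_i$ the *scale* of coordinate $i$, and let $\theta_+=\max_i\theta_i$. A coordinate is *shifted* if $w_i>0$, and *centered* if $w_i=0<\lambda_i$.

Put $\tau=t^2$ and $T=\mathbb P[Q>\tau]$. In A.1 and A.2 we assume that $\tau>m^2$ or that all $\lambda_i$ are positive. The density $f$ of $Q$ is then positive on $[\tau,\infty)$. Its Laplace transform is
$$
L(z)=\prod_i(1+\theta_iz)^{-1/2}\exp\Big(-\frac{w_iz}{1+\theta_iz}\Big).
$$

Let $S_\theta$ denote convolution with the exponential law of mean $\theta$, with $S_0$ the identity. It multiplies Laplace transforms by $(1+\theta z)^{-1}$. Therefore, for $\theta\ge0$ and $\theta'>0$,
$$
\theta(S_\theta P)'=P-S_\theta P,\qquad
S_{\theta'}=\frac\theta{\theta'}S_\theta+\Big(1-\frac\theta{\theta'}\Big)S_{\theta'}S_\theta. \tag{6}
$$

**Smoothness.** Fix $u>m^2$ and choose $\psi\in(\pi/2,\pi)$ with $u\sin^2\psi>m^2$. On the sector $|\arg(z-1)|\le\psi$, every $\theta\ge0$ satisfies
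$$
|1+\theta z|\ge\sin\psi,\qquad
\operatorname{Re}\frac z{1+\theta z}=\frac{\operatorname{Re}z+\theta|z|^2}{|1+\theta z|^2}\ge\frac{\min\{\operatorname{Re}z,0\}}{\sin^2\psi}.
$$
So on this sector $e^{uz}L(z)$ is bounded for $\operatorname{Re}z\le1$ and decays exponentially as $\operatorname{Re}z\to-\infty$, uniformly in the parameters. We may thus move the Laplace inversion contour to the boundary $\Gamma$ of the sector:
$$
\mathbb P[Q\le u]=\frac1{2\pi \mathrm i}\int_\Gamma e^{uz}L(z)\frac{dz}z .
$$
Derivatives in $u$, $w_i$ and $\lambda_i$ introduce only polynomially bounded factors. They can therefore be taken under the integral, one-sidedly at zero parameter values. The same holds after applying any operators $S_\theta$. If all $\lambda_i$ are positive, each $z/(1+\theta_iz)$ is bounded on the sector, and the argument works for every $u>0$.

**Derivatives.** Define $h(\theta)=(S_\theta f)(\tau)>0$ for $\theta\ge0$. The contour formula gives
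$$
h(\theta)-h(\vartheta)=(\vartheta-\theta)(S_\theta S_\vartheta f)'(\tau),\qquad h'(\theta)=-(S_\theta^2f)'(\tau), \tag{7}
$$
$$
\partial_{w_i}T=h(\theta_i),\qquad \partial_{\lambda_i}T=h(\theta_i)+2w_ih'(\theta_i). \tag{8}
$$
For distinct centered coordinates $i,j$, one more differentiation gives
$$
(\partial_{\lambda_i}-\partial_{\lambda_j})^2T=3h'(\theta_i)+3h'(\theta_j)+2(S_{\theta_i}S_{\theta_j}f)'(\tau). \tag{9}
$$

Finally, suppose a density $P$ has Laplace transform
$$
\prod_j(1+\vartheta_jz)^{-\alpha_j}\prod_i\exp\Big(-\frac{w_iz}{1+\theta_iz}\Big),\qquad \vartheta_j>0,\ \alpha_j\in\mathbb R. \tag{10}
$$
Differentiating in $z$ and inverting yields
$$
uP(u)=\sum_j\alpha_j\vartheta_j\,S_{\vartheta_j}P(u)+\sum_iw_i\,S_{\theta_i}^2P(u). \tag{11}
$$

### A.2 The Shape Of The Smoothed Densities

Say that $P$ *rises* if it is nondecreasing on $(-\infty,\tau]$. The smoothed versions of $f$ vanish on the negative axis and are positive at $\tau$. For these, (6) gives
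$$
P\text{ rises}\ \Longrightarrow\ (S_\theta P)'(\tau)>0\quad\text{for all }\theta>0. \tag{12}
$$

**Lemma 4.** *The density $S_{\theta_+}f$ is log-concave. Moreover, each of the following densities rises if $P'(\tau)\ge0$:*

*(i) $P=S_\theta S_\vartheta f$, where $\theta\ge0$, and $\vartheta>0$ is at least the scale of every shifted coordinate;*

*(ii) $P=\big((1-\omega)S_\theta+\omega S_{\theta_+}\big)S_{\theta_+}f$, where $\theta>0$ and $0\le\omega\le1$.*

*Proof.* Write $Q=Q_1+Q_2$, where $Q_1$ collects the coordinates of scale at most $\vartheta$. Adding an independent exponential of mean $\vartheta$ to $Q_1$ produces the density
$$
u\mapsto\vartheta^{-1}e^{-u/\vartheta}\,\mathbb E\big[e^{Q_1/\vartheta}\mathbf 1\{Q_1<u\}\big].
$$
Write the expectation as an integral over the nondegenerate Gaussian coordinates $y_i$ of $Q_1$. Up to a constant, the integrand is
$$
\exp\Big\{\sum_i\Big(\frac{y_i^2}\vartheta-\frac{(y_i-\sqrt{w_i})^2}{\theta_i}\Big)\Big\}\ \mathbf 1\Big\{q+\sum_iy_i^2<u\Big\},
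$$
where $q<\tau$ is the contribution of the degenerate coordinates. This is jointly log-concave in $(y,u)$ because $\theta_i\le\vartheta$. By Prékopa's theorem the density is log-concave. Taking $\vartheta=\theta_+$ proves the first assertion.

It follows that in both (i) and (ii), either $P=G$ or $P=K*G$. Here $G$ is a bounded log-concave density, positive exactly on $(q,\infty)$, and $K$ is a unimodal density on $(0,\infty)$. In (i), $K$ is the density of $Q_2$, which is a sum of gamma variables. In (ii), $K$ is a mixture of exponential densities and so is decreasing.

If $P=G$, the claim follows from log-concavity. Otherwise $P$ is continuous, and we use the sign-change argument behind Ibragimov's (1956) theorem on strong unimodality.

Fix $u<\tau$ and $0<\beta<1$. By unimodality, there is $M\ge-1$ such that $K(y+\beta)-K(y)$ is nonnegative for $y<M$ and nonpositive for $y>M$. Put $C=G(u-M)/G(\tau-M)$, with $C=0$ if the numerator vanishes. By log-concavity, $G(u-y)-CG(\tau-y)$ has the same sign pattern in $y$, and $0\le C\le G(u+1)/G(\tau+1)$. Integrating the product of the two differences gives
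$$
P(u+\beta)-P(u)\ge C\,\big(P(\tau+\beta)-P(\tau)\big).
$$
Divide by $\beta$ and let $\beta\downarrow0$. Since $C$ stays bounded and $P'(\tau)\ge0$, the lower right Dini derivative of $P$ is nonnegative at every $u<\tau$. As $P$ is continuous, it rises. ∎

**Lemma 5.** *(i) Let $\vartheta>0$ be at least the scale of every shifted coordinate. If $0\le\theta<\vartheta$ and $h(\theta)\ge h(\vartheta)$, then $h>h(\vartheta)$ on $(\theta,\vartheta)$, and $h'(\vartheta)<0$.*

*(ii) If $0<\theta<\theta_+$ and $h(\theta)\le h(\theta_+)$, then $h'(\theta)>0$.*

*Proof.* (i) By (7), $P=S_\theta S_\vartheta f$ has $P'(\tau)\ge0$, so it rises. For $\theta'>\theta$, (6) and (12) give
$$
(S_{\theta'}S_\vartheta f)'(\tau)=\frac\theta{\theta'}P'(\tau)+\Big(1-\frac\theta{\theta'}\Big)(S_{\theta'}P)'(\tau)>0 .
$$
Both conclusions now follow from (7).

(ii) Let $P=S_\theta S_{\theta_+}f$ and $G=S_\theta P$. Then $P'(\tau)\le0$ by (7), and $G$ is log-concave. By (6), $P=G+\theta G'$ and $S_\theta^2f=G+\theta_+G'$. Evaluating at $\tau$,
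$$
-h'(\theta)=G'+\theta_+G''=\frac{\theta_+}\theta P'-\Big(\frac{\theta_+}\theta-1\Big)G'.
$$
If $G'(\tau)\ge0$, this is negative unless $P'(\tau)=G'(\tau)=0$, which Lemma 4 and (12) exclude. If $G'(\tau)<0$, we use $G''\le G'^2/G$ to get, at $\tau$,
$$
G'+\theta_+G''\le\frac{G'}G(G+\theta_+G')=\frac{G'}G\,S_\theta^2f<0 .\qquad∎
$$

### A.3 The Structure Of A Maximizer

Let $m<t$. The continuous function $T$ attains its maximum on the product of simplices $\{\sum w_i=m^2\}\times\{\sum\lambda_i=s^2\}$. By (8), at any maximizer there are numbers $\kappa,\nu$ such that
$$
\begin{aligned}
h(\theta_i)&\le\kappa,&&\text{with equality if }w_i>0,\\
h(\theta_i)+2w_ih'(\theta_i)&\le\nu,&&\text{with equality if }\lambda_i>0.
\end{aligned} \tag{13}
$$
In particular, $h(\theta_j)=\nu\le\kappa$ for any centered coordinate $j$.

**Lemma 6.** *Some maximizer has at most one shifted coordinate, and at most one centered coordinate of scale less than $\theta_+$.*

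*Proof.* Take a maximizer. If $m>0$, let $i$ be a shifted coordinate of largest scale, and suppose another shifted coordinate $j$ has $\theta_j<\theta_i$. Then $h(\theta_j)=h(\theta_i)=\kappa$, so Lemma 5(i) gives $h'(\theta_j)\ge0>h'(\theta_i)$. As $\lambda_i>0$, (13) yields the contradiction
$$
\kappa\le\kappa+2w_jh'(\theta_j)\le\nu=\kappa+2w_ih'(\theta_i)<\kappa .
$$
All shifted coordinates therefore have the same scale. Moving all of $m^2$ onto one of them leaves $L$ unchanged, so we may assume there is at most one.

Now suppose two centered coordinates $i,j$ have scales below $\theta_+$. A coordinate of scale $\theta_+$ is either shifted or centered, so $h(\theta_+)\in\{\kappa,\nu\}$. Thus $h(\theta_i)=h(\theta_j)=\nu\le h(\theta_+)$, and Lemma 5(ii) gives $h'(\theta_i),h'(\theta_j)>0$.

By (7), the right side of (9) equals $3h'(\theta_i)+3h'(\theta_j)$ if $\theta_i\ne\theta_j$, and $4h'(\theta_i)$ otherwise. It is positive in both cases. Variance can be moved between $i$ and $j$ in either direction, so this contradicts maximality. ∎

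**Proof of (4).** Every variable in (2) is the squared norm of an admissible $X$, so only the upper bound needs proof. If $m\ge t$, the choice $\zeta=s^2$ gives $p_\star=1$.

Let $m<t$. We may assume $X$ is not constant. The ball of radius $t$ is convex and contains $\mathbb EX$, so dilating $X-\mathbb EX$ cannot decrease $\mathbb P[\|X\|>t]$. By (8), increasing a $w_i$ cannot decrease it either. We may therefore take both constraints in (4) to be equalities.

The maximizer in Lemma 6 has the form (2). Its shifted coordinate supplies $\lambda$; when $m=0$, use any coordinate of scale $\theta_+$ instead. The smallest remaining positive variance, if there is one, supplies $\zeta$. The other positive variances are equal, and there are at most $d-2$ of them. ∎

**Proof of Theorem 1(a).** The vector $X=\mathbf z_{\boldsymbol\delta}-\mathbf z$ is Gaussian, with $\|\mathbb EX\|\le b\rho=m$ and
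$$
\operatorname{tr}\operatorname{Cov}X=\|\sigma(\mathbf x)\|^2+\|\sigma(\mathbf x+\boldsymbol\delta)\|^2\le s^2.
$$
Since $\|g(\mathbf z_{\boldsymbol\delta})-g(\mathbf z)\|\le a\|X\|$, the claim follows from (4). ∎

**Proof of Theorem 1(b).** Let $(\lambda_1,\dots,\lambda_d)=(\lambda,\eta,\dots,\eta,\zeta,0,\dots,0)$ attain (2), and let $\mathbf p$ be the unit vector with entries $\sqrt{\lambda_i}/s$. Choose a unit vector $\mathbf n$ with $\boldsymbol\delta=\rho\mathbf n$, and a linear isometry $U:\mathbb R^d\to\mathbb R^{d_x}$. Set
$$
\mu(\mathbf y)=b\langle\mathbf y-\mathbf x,\mathbf n\rangle\mathbf e_1,\qquad
\sigma(\mathbf y)=\max\{0,v+c\langle\mathbf y-\mathbf x,\mathbf n\rangle\}\,\mathbf p,\qquad
g(\mathbf z)=aU\mathbf z .
$$
This VAE is $(a,b,c)$-Lipschitz and has $\|\sigma(\mathbf x)\|=v$. The difference $X$ has mean $m\mathbf e_1$ and covariance $\operatorname{diag}(\lambda_i)$. The reconstructions are exactly $a\|X\|$ apart. ∎

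### A.4 Reduction To The Closed Form

The next lemma limits how far to the right a density can keep rising.

**Lemma 7.** *Let $\tau>m^2$, and suppose $Q$ has exactly one shifted coordinate, of scale $\theta_*>0$. Let $P$ be a density from Lemma 4 that rises and has transform (10). Then there is a nondecreasing function $\gamma:(0,\infty)\to[0,1]$ such that*
$$
\sum_j\alpha_j\gamma(\vartheta_j)\le1, \tag{14}
$$
$$
\tau\le m^2+\sum_j\alpha_j\vartheta_j-\theta_*-m^2\gamma(\theta_*)-\sum_j\alpha_j(\vartheta_j-\theta_*)\gamma(\vartheta_j). \tag{15}
$$

*Proof.* Let $u$ be the first zero of $P'$ in $[\tau,\infty)$, which exists because $P$ is integrable. Then $P$ is nondecreasing on $(-\infty,u]$. So $\gamma(\theta)=1-S_\theta P(u)/P(u)$ is nondecreasing and takes values in $[0,1]$. For the same reason,
$$
B=\frac{S_{\theta_*}P(u)-S^2_{\theta_*}P(u)}{P(u)}\ge0 .
$$
Evaluate (11) and its derivative at $u$, using (6), and divide by $P(u)$:
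$$
u=\sum_j\alpha_j\vartheta_j\big(1-\gamma(\vartheta_j)\big)+m^2\big(1-\gamma(\theta_*)-B\big),\qquad
1=\sum_j\alpha_j\gamma(\vartheta_j)+\frac{m^2B}{\theta_*}.
$$
The second identity gives (14). Eliminating $B$ from the first shows that $u$ equals the right side of (15). ∎

**Proof of Theorem 1(c) and the first claim of (d).** It suffices to treat $m>0$. Indeed, the maxima in (2) are continuous in $(m,t)$. The case $m=0$ then follows by letting $m\downarrow0$, with $t^2$ replaced by $t^2+m^2$ for (c) and by $t^2+2m^2$ for (d).

Put $D=\tau-m^2-s^2>0$, and take the maximizer from Lemma 6. Let $\theta_*$ be the scale of its shifted coordinate. If there is no centered coordinate, then $p_\star=p_0$ and both claims hold. Assume there are $n-1\ge1$ centered coordinates, so that the maximizer appears in (2) with $k=n-2$.

We must have $\theta_*>0$. Otherwise $f(\tau)=h(0)=\kappa$, and (11) applied to $f$ gives $\tau\kappa\le(s^2+m^2)\kappa$, contrary to $D>0$. Now (13) gives $2m^2h'(\theta_*)=\nu-\kappa\le0$. By (7) and Lemma 4, $S^2_{\theta_*}f$ rises. For this density $\sum\alpha_j\vartheta_j=s^2+2\theta_*$, so (15) gives
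$$
D\le\theta_*-\frac12\sum_{j\text{ centered}}(\theta_j-\theta_*)\gamma(\theta_j). \tag{16}
$$
By Lemma 6, there are three cases.

*Case 1: every centered coordinate has scale $\theta_+$.* Then (16) gives $D\le\theta_*\le2s^2/n$.

*Case 2: one centered coordinate has scale $\theta_-<\theta_+$, and $\ell\ge1$ have scale $\theta_+$.* Let $\bar\theta=(\theta_-+\theta_+)/2$.

If $\theta_*\le\bar\theta$, the sum in (16) is at least $2(\bar\theta-\theta_*)\gamma(\theta_-)\ge0$. Hence $D\le\theta_*$.

If $\theta_*>\bar\theta$, use $P=S_{\theta_-}S_{\theta_+}f$ instead. Since $h(\theta_-)=h(\theta_+)$, we have $P'(\tau)=0$, so $P$ rises. Its exponents in (10) are $\frac32$ at $\theta_-$, $1+\frac\ell2$ at $\theta_+$, and $\frac12$ at $\theta_*$. For the corresponding $\gamma$, (14) gives $3\gamma(\theta_-)\le1$. Then (15) gives
$$
D\le2\bar\theta-\theta_*+3\gamma(\theta_-)(\theta_*-\bar\theta)\le\bar\theta .
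$$

In both subcases $D\le\min\{\theta_*,\bar\theta\}$. Since $2s^2=\theta_*+2\bar\theta+(\ell-1)\theta_+$ and $n=\ell+2$, we again get $D\le2s^2/n$.

*Case 3: the only centered coordinate has scale $\theta_-<\theta_+$.* Here $n=2$, $\theta_*=\theta_+$ and $\theta_++\theta_-=2s^2$. Set
$$
\Delta=\theta_+-\theta_-,\qquad\omega=\frac{2m^2}{\Delta+2m^2},\qquad
P=\big((1-\omega)S_{\theta_-}+\omega S_{\theta_+}\big)S_{\theta_+}f .
$$
By (13), $h(\theta_-)=h(\theta_+)+2m^2h'(\theta_+)$. By (7), this says that $P'(\tau)=0$, so $P$ rises by Lemma 4(ii).

Let $\tilde\theta=\theta_+-\omega\Delta$, which lies between $\theta_-$ and $\theta_+$. Then
$$
\frac{1-\omega}{1+\theta_-z}+\frac\omega{1+\theta_+z}=\frac{1+\tilde\theta z}{(1+\theta_-z)(1+\theta_+z)} .
$$
So the exponents of $P$ in (10) are $\frac52$ at $\theta_+$, $\frac32$ at $\theta_-$, and $-1$ at $\tilde\theta$. Monotonicity of $\gamma$ and (14) give $0\le\gamma(\theta_-)\le\frac13$.

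We have $\sum\alpha_j\vartheta_j=3s^2+\omega\Delta$ and $\theta_+=s^2+\Delta/2$. Thus (15) becomes
$$
\begin{aligned}
D-s^2&\le(\omega-\tfrac12)\Delta+\tfrac32\Delta\,\gamma(\theta_-)-\omega\Delta\,\gamma(\tilde\theta)-m^2\gamma(\theta_+)\\
&\le(\omega-\tfrac12)\Delta+\gamma(\theta_-)\big(\tfrac32\Delta-\omega\Delta-m^2\big).
\end{aligned}
$$
The last expression is affine in $\gamma(\theta_-)$. Its values at $0$ and $\frac13$ are $(\omega-\frac12)\Delta$ and $\frac23\omega\Delta-\frac13m^2$. Both are at most $\omega\Delta/2$, because $\omega\le1$ and $\omega\Delta\le2m^2$. Since $\Delta<2s^2$,
$$
D-s^2\le\frac{m^2\Delta}{\Delta+2m^2}<\frac{m^2s^2}{m^2+s^2}.
$$

In Cases 1 and 2 we have $k=n-2\le2s^2/D-2$, and in Case 3 we have $k=0$. This proves (c).

Condition (3) fails in all three cases, since $D\le s^2$ in the first two. Under (3), the maximizer therefore has no centered coordinate, and $p_\star=p_0$. ∎

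**Proof of the second claim of Theorem 1(d).** Scale so that $s=1$, and suppose (3) fails. We show that $p_0>2\bar\Phi(\sqrt2)=0.1572\ldots$

If $m\ge1$, then $t^2<m^2+3\le(m+1)^2$. So $p_0>\bar\Phi(1)=0.1586\ldots$

If $m\le1$, then $t<t_m:=\sqrt{2+2m^2}$. So
$$
p_0>J(m):=\bar\Phi(t_m-m)+\bar\Phi(t_m+m).
$$
Let $y=dt_m/dm=2m/t_m$, which increases from $0$ to $1$ on $[0,1]$. For $0<m<1$, $J'(m)$ has the sign of $e^{2mt_m}(1-y)-(1+y)$, and hence the sign of
$$
mt_m-\operatorname{artanh}y=\frac{2y}{2-y^2}-\operatorname{artanh}y=\sum_{j\ge1}\Big(\frac1{2^j}-\frac1{2j+1}\Big)y^{2j+1}.
$$
The coefficients are positive for $j=1,2$ and negative for $j\ge3$. The series divided by $y^6$ is therefore decreasing, so $J'$ can change sign only from positive to negative. Hence $J(m)\ge\min\{J(0),J(1)\}$. Finally, $J(0)=2\bar\Phi(\sqrt2)$ and $J(1)>\bar\Phi(1)>J(0)$. ∎

### A.5 The Margins

**Proof of Lemma 2.** By (4), $p_\star(\rho)$ is nondecreasing. For $\rho<R_\star$, Theorem 1(a) gives a robustness probability greater than $\epsilon$. For each $\rho>R_\star$, Theorem 1(b) gives a VAE whose robustness probability is at most $\epsilon$. This proves the first claim.

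If $\epsilon\ge\epsilon_0$, then $p_\star<1-\epsilon$ is equivalent to $p_0<1-\epsilon$, by Theorem 1(d) and the inequality $p_0\le p_\star$.

Now let $0<\epsilon\le\frac12$. If $m^2+s^2<t^2$, Kwapień's theorem shows that the maximizing $Q$ has median at most $\mathbb EQ=m^2+s^2$. Its density is positive above this value, so $p_\star<\frac12\le1-\epsilon$ for every $d$. If $m^2+s^2>t^2$, the law of large numbers gives
$$
p_\star\ge\mathbb P\big[m^2+s^2\chi^2_{d-1}/(d-1)>t^2\big]\longrightarrow1\qquad(d\to\infty).
$$
Hence $\inf_dR_\star=\sup\{\rho\ge0:m^2+s^2<t^2\}$. Solving this quadratic inequality in $\rho$ gives the stated formula. ∎

**Proof of Theorem 3.** The variances $\lambda_i=2\sigma_i^2$ are now fixed and positive, so A.1 and A.2 apply for every $m$. As in Theorem 1(a), the failure probability is at most the maximum of $T$ over $\sum w_i\le m^2$. By (8), this maximum increases with $m$ and is attained on $\sum w_i=m^2$. It is realized by the VAE with $g=aU$ and $\mu(\mathbf y)=b\langle\mathbf y-\mathbf x,\mathbf n\rangle\mathbf e$, where $\mathbf e$ is a unit vector along a maximizing mean.

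For $m=0$ the maximum is plainly (5), so let $m>0$. At a maximizer, the first line of (13) holds. Let $\vartheta$ be the largest shifted scale. If there were shifted scales $\theta<\theta'<\vartheta$, then $h$ would equal $\kappa$ at all three, contradicting Lemma 5(i). After merging shifts of equal scale, at most two coordinates are shifted. The maximum is therefore $p_{\boldsymbol\sigma}(\rho)$, and the margin formula follows as in Lemma 2.

Finally, suppose a shifted coordinate has scale $\theta<\theta_+$. Then $h(\theta)=\kappa\ge h(\theta_+)$, so $P=S_\theta S_{\theta_+}f$ rises. Every smoothed value on the right of (11) at $u=\tau$ is then at most $P(\tau)$. This gives
$$
t^2\le m^2+\sum_i\lambda_i+\theta+\theta_+<b^2\rho^2+2\|\boldsymbol\sigma\|^2+8\sigma_1^2 .
$$
Under the last hypothesis of the theorem, all shifted coordinates must thus have scale $\theta_+$, and they can be merged into the first coordinate. ∎
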